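# Lifetime of mean-field chaos in high-dimensional random dynamical systems: exponential persistence, Lyapunov exponent, and escape without noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean field theory describes random dynamical systems by sending the dimension $N$ to infinity before the time. We study much longer times for noiseless flows driven by a Gaussian polynomial field without constant or linear term. If the mean-field equations converge to a linearly stable chaotic state, we prove that its correlation function and its maximal Lyapunov exponent describe typical trajectories up to times exponentially large in $N$. At fixed large $N$, the exponent and the correlations at bounded lags hold forever on a compact set with exponentially small escape rate. We verify the assumptions for pure models, under explicit conditions on the confining term. Finally, we show that a stable mean-field attractor can be a transient of the finite system. In the quadratic model with a narrow double-well confinement, close to the spinodal point, typical trajectories leave one of the two coexisting chaotic states after a time $e^{\Theta(N)}$, with no noise acting on them.

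## 1 Introduction

Since the work of Sompolinsky, Crisanti and Sommers [1], chaos in large disordered systems has been studied through dynamical mean field theory (DMFT). Fournier and Urbani [2] analyzed a class of models for which this theory is especially explicit. They obtained the steady correlation function and the maximal Lyapunov exponent (MLE) in closed form, and they found coexisting chaotic attractors that end at spinodal points.

These results take $N\to\infty$ at fixed time. Attractors and Lyapunov exponents are defined in the opposite order, which is also the order used to measure the MLE in [2]. Two questions follow.

1. **Persistence.** Does the finite system stay chaotic, with the predicted exponent? Finite-size errors are amplified to order one in a time of order $\log N$. The system also has only polynomially many random couplings, which a long trajectory must keep reusing.
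2. **Metastability.** Reference [2] attributes the stability of its phases up to the spinodals to the order of the limits. Does a finite deterministic system really leave such a phase, and when?

**Related literature –** The models were studied in [2, 3, 4]. Rigorous derivations of DMFT treat bounded time intervals [5, 6, 7]. Quantitative versions reach almost logarithmically many steps for general iterations [8], and polynomially many for certain message passing algorithms [9]. For random neural networks, the whole Lyapunov spectrum has recently been computed by mean-field methods [10, 11], assuming that limits can be exchanged. Outside systems with invariant cones, proofs of positive Lyapunov exponents usually rely on added noise [12, 13]. Chaotic transients with lifetimes exponential in the system size, called supertransients, are known mostly from simulations [14].

**Our contribution –** We treat continuous time, with no ferromagnetic coupling, no external field and no linear term in the forcing.

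- Theorem 1 extends DMFT and the formula for the MLE to exponentially long times, provided the mean-field solution converges to a linearly stable chaotic state. It also gives a statement at fixed $N$ and infinite time.
- Theorem 2 checks this proviso for pure models.
- Theorem 3 bounds the lifetime of a coexisting state of the quadratic model above and below by exponentials in $N$, when the barrier is narrow and low.

The idea is to follow small discs of dimension $k=\alpha N$ rather than single orbits. A flat disc has about $Nk$ parameters, whereas making $\mathsf r$ of its orbits atypical has probability $e^{-bN\mathsf r}$. Taking $\mathsf r\gg k$ gives an estimate for all discs at once, including those produced by the dynamics. Chaos stretches a disc, we cut it into new discs, and the estimate applies again.

Several ingredients adapt known ideas: Gaussian conditioning [15], greedy regularity arguments [16], standard pairs [17], stochastic localization [18], the eigenfunction method [19], Liouville theorems for wave equations [20] and Pliss times [21]. We use Gaussian concentration, the Gaussian Poincaré inequality, net bounds and the Hanson–Wright inequality in their textbook forms.

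**Structure of the manuscript –** Sec. 2 states the results. Sec. 3 concerns the mean-field equations and proves Theorem 2. Secs. 4 and 5 give finite-time estimates, which Sec. 6 iterates to prove Theorem 1. Sec. 7 proves Theorem 3.

## 2 Models and results

### 2.1 The class of models

We divide the state vector of [2] by $\sqrt N$ and absorb the coupling $g$ into $f$. The dynamics in $\mathbb R^N$ is
$$\dot x=-\hat\mu(|x|^2)\,x+r(x),\qquad \mathbb E\,r_i(x)r_j(y)=\frac{\delta_{ij}}N f(\langle x,y\rangle).\tag{2.1}$$
Here $r$ is a centered Gaussian field, $\hat\mu$ is smooth, and $f(z)=\sum_{p\ge2}a_pz^p$ is a nonzero polynomial with $a_p\ge0$. The model is *pure* if $f=az^p$. The initial condition $x_0\sim\mathcal N(0,\mathtt C I/N)$, with $\mathtt C>0$, is independent of $r$.

Write $C_N(t,s)=\langle x_t,x_s\rangle$. Let $U(t,s)$ be the linearized flow from time $s$ to time $t$, with singular values $\sigma_1\ge\sigma_2\ge\dots$

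### 2.2 Mean-field assumptions

With $M(t)=\int_0^t\hat\mu(C(u,u))\,du$, the DMFT equations of [2] read
$$e^{M(t)+M(s)}C(t,s)=\mathtt C+\int_0^t\!\!\int_0^s e^{M(u)+M(w)}f(C(u,w))\,dw\,du.\tag{2.2}$$
A *chaotic steady state* is an even positive solution, decaying at infinity, of
$$c''=\mu^2c-f(c),\qquad \mu=\hat\mu(C_0)>0,\qquad C_0=c(0).$$
It decreases on $\tau>0$ and decays exponentially. As a kernel, $c$ means $c(t-s)$. Put $\mathsf L_t=\partial_t+\mu$ and $\nu=\hat\mu'(C_0)$. We assume:

**(A1) Convergence.** The solution of (2.2) is global, and $\sup_{t,s\ge t_0}|C-c|\to0$ as $t_0\to\infty$.

**(A2) Linear stability.** On $(-\infty,0]^2$, the linearized equation
$$\mathsf L_t\mathsf L_sX+\nu X(t,t)\,\mathsf L_sc+\nu X(s,s)\,\mathsf L_tc=f'(c)X\tag{2.3}$$
has no nonzero symmetric $C^1$ solution with $X$ and $\nabla X$ bounded.

The operator $\mathcal H=\partial_\tau^2+f'(c(\tau))$ has essential spectrum $(-\infty,0]$, and $\mathcal Hc'=\mu^2c'$. Since $c'$ has exactly one zero, $\mu^2$ is the second eigenvalue. The top eigenvalue is therefore $(\mu+\Lambda)^2$ with $\Lambda>0$. This $\Lambda$ is the mean-field MLE of [1, 2]. Let $\varphi$ be the top eigenfunction, with $\varphi(0)=1$, and set
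$$G(t,s)=e^{\Lambda(t+s)}\varphi(t-s).$$

### 2.3 Results

**Theorem 1 (persistence).** *Assume (A1) and (A2). For every $\varepsilon\in(0,1)$ there are $t_0,\alpha,b>0$ such that, for large $N$, the following hold with probability at least $1-e^{-bN}$.*

*(i) $|C_N(t,s)-c(t-s)|\le\varepsilon$ for all $t,s\in[t_0,e^{bN}]$.*

*(ii) $\big|\frac1{t-s}\log\sigma_i(U(t,s))-\Lambda\big|\le\varepsilon$ for all $i\le\alpha N$ and all such $t,s$ with $t-s\ge t_0$.*

*(iii) Let $\Gamma_u$ be the set of points whose orbit, during $[0,u]$, satisfies the bound in (ii), and the bound in (i) for lags at most $1/\varepsilon$. Then $\Gamma_\infty$ is nonempty, compact and forward invariant, and*
$$\liminf_{u\to\infty}\frac1u\log\operatorname{vol}(\Gamma_u)\ge-e^{-bN}.$$

On $\Gamma_\infty$ the top $\lfloor\alpha N\rfloor$ Lyapunov exponents, computed with $t\to\infty$ first, are thus within $\varepsilon$ of $\Lambda$. For small $\varepsilon$ the exponential scale in (i) is optimal: among $e^{KN}$ well separated times, with $K$ large, a bounded orbit must take two nearby values.

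**Theorem 2 (pure models).** *Let $f=az^p$ and $\mu_*(z)=\sqrt{2a/(p+1)}\,z^{(p-1)/2}$. If $C(t,t)\to C_0>0$ and $\hat\mu'(C_0)>\mu_*'(C_0)$, then (A1) and (A2) hold, with*
$$\mu=\mu_*(C_0),\qquad \Lambda=\tfrac{p-1}2\mu,\qquad c(\tau)=C_0\cosh^{-2/(p-1)}(\Lambda\tau).$$
*This happens in each of the following cases.*

*(a) $p=2$ and $\hat\mu(z)=z$, for all $a,\mathtt C>0$.*

*(b) $\hat\mu(z_-)<0$ for some $0<z_-\le\mathtt C$, and $C_0>z_-$ is a simple zero of $\hat\mu-\mu_*$ and its only zero in $[z_-,\max(\mathtt C,C_0)]$.*

**Theorem 3 (escape without noise).** *There are absolute constants $\eta_*,b_2>0$ with the following property. Let $f=az^2$, and let $\hat\mu\ge2\mu_*$ for large $z$. Suppose that $0<z_-<z_+\le(1+\eta_*)z_-$ satisfy*
$$\hat\mu(z_\pm)<0,\qquad 1<\max_{[z_-,z_+]}\hat\mu/\mu_*\le1+\eta_*.$$
*Suppose that the first zero $C_0$ of $\hat\mu-\mu_*$ in $[z_-,z_+]$ is simple, and that $\mathtt C\in[z_-,C_0]$. Then (A1) and (A2) hold, and $C(t,t)\le C_0$ for all $t$.*

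*Nevertheless there is $b_1>0$ such that, for large $N$ and with probability at least $1-e^{-b_1N}$, the first time $\tau_N$ at which $|x_t|^2=z_+$ satisfies*
$$e^{b_1N}\le\tau_N\le e^{b_2N},$$
*and $|x_t|^2\ge z_+$ throughout $[\tau_N,e^{2b_2N}]$.*

The double-well potential of [2] has $\hat\mu(z)\propto(z-d)((z-d)^2-w^2)$. If $w/d$ is small, take $z_-=d-2w$ and $z_+=d+w/2$. The ratio $\hat\mu/\mu_*$ is strictly log-concave on $(d-w,d)$. Its maximum there is $g_s/g$, where $g_s$ is the spinodal coupling. Theorem 3 therefore applies for $g_s/(1+\eta_*)\le g<g_s$. In this range DMFT has two stable chaotic states, and the inner one is a supertransient.

## 3 Steady state dynamics

Throughout, $K$ and $b$ denote large and small positive constants. They never depend on $N$, or on a parameter that is being sent to a limit.

### 3.1 Solutions with an infinite past

**Lemma 1.** *Let $X\in C^1((-\infty,0]^2)$ solve $\mathsf L_t\mathsf L_sX=f'(c)X$, with $|X|+|\nabla X|\le Ke^{\omega(t+s)}$. If $\omega>0$, or if $\omega=0$ and $X$ is symmetric, then $X$ is a multiple of $G$.*

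*Proof.* In the variables $\sigma=t+s$ and $\tau=t-s$, the function $Z=e^{\mu\sigma}X$ solves $\partial_\sigma^2Z=\mathcal HZ$. Its Cauchy data on $\{\sigma=-\ell,\ |\tau|\le\ell\}$ extend to the line with $H^1\times L^2$ norm at most $K\sqrt\ell\,e^{-(\mu+\omega)\ell}$. By finite propagation speed, the extended solution equals $Z$ on $|\tau|\le-\sigma\le\ell$.

Apart from the mode $e^{(\mu+\Lambda)\sigma}\varphi$, the evolution amplifies the norm by at most $Ke^{\mu\ell}$. For symmetric $X$ we extend evenly. The odd mode $c'$ is then absent, and the bound improves to $Ke^{\mu_1\ell}$ with $\mu_1<\mu$. In both cases $Z$ is uniformly within $o(1)$ of a multiple of $e^{(\mu+\Lambda)\sigma}\varphi$ as $\ell\to\infty$. ∎

**Lemma 2.** *Assume (A2). If $\tilde C$ is a symmetric $C^1$ solution on $(-\infty,0]^2$ of*
$$(\partial_t+\hat\mu(\tilde C(t,t)))(\partial_s+\hat\mu(\tilde C(s,s)))\tilde C=f(\tilde C),$$
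*and $\sup|\tilde C-c|$ is small enough, then $\tilde C=c$.*

*Proof.* Otherwise take solutions $\tilde C_j$ at distances $0<\epsilon_j\to0$, and put $X_j=(\tilde C_j-c)/\epsilon_j$. Integrate the equations for $\tilde C_j$ and $c$ from $-\infty$ and subtract. This shows that $\nabla X_j$ is bounded. Since $|f(z)|+|f'(z)|\le K|z|$ on bounded sets, it also gives
$$|X_j(t,s)|\le K\int_0^\infty\!\!\int_0^\infty e^{-\mu(u+w)/3}\big(c(t-s-u+w)+\epsilon_j\big)\,du\,dw.$$
So $|X_j|>1/2$ at some point a bounded distance from the diagonal. Translate time so that the larger coordinate of this point is $0$. A subsequence converges to a nonzero bounded Lipschitz solution of (2.3). Its integral form shows that it is $C^1$, contradicting (A2). ∎

### 3.2 Two replicas

In the next lemma, $Q$ plays the role of the overlap between two replicas. A kernel is called positive if it is positive semidefinite.

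**Lemma 3.** *Let $Q,D,S$ be bounded Lipschitz positive kernels on $\mathbb R^2$ with*
$$Q+D=c,\qquad \mathsf L_t\mathsf L_sD=f(c)-f(Q)+S.$$
*If $\inf_tQ(t,t)>0$, then $D=S=0$.*

*Proof.* The kernel
$$\mathcal R:=\mathsf L_t\mathsf L_sD-\frac{f(c)}cD=S+\sum_pa_p\sum_{i=1}^{p-1}DQ^ic^{p-1-i}$$
is positive by the Schur product theorem, and $\mathcal R(t,t)\ge S(t,t)+bD(t,t)$. Write $\mathcal R(t,s)=\langle\varrho_t,\varrho_s\rangle$, with $\varrho$ a bounded and uniformly continuous curve in a Hilbert space.

Let $\chi$ equal $1$ on $[-\ell,\ell]$ and decrease linearly to $0$ over a unit length. Use $(\mu-\partial_t)(\mu-\partial_s)c=f(c)$ and integrate by parts. Only terms containing $\chi'$ remain, so
$$\frac1{2\pi}\int\hat c\,|\widehat{\chi\varrho}|^2=\iint\chi(t)\chi(s)\,c\,\mathcal R\le K\int|\chi'(t)|\sqrt{D(t,t)}\,dt.\tag{3.1}$$
The transform $\hat c$ is nonnegative, and positive near $0$. The identity $(\mu^2+\omega^2)\hat c=\widehat{f(c)}$ shows that any symmetric interval of positivity can be doubled. Hence $\hat c>0$ everywhere.

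Let $j$ be a Schwartz function with compactly supported transform. By (3.1), $j*\varrho\in L^2$. Being Lipschitz, $j*\varrho$ vanishes at infinity. Such convolutions approximate $\varrho$ uniformly, so $\varrho_t\to0$ and $D(t,t)\to0$ as $|t|\to\infty$. The right side of (3.1) then tends to zero as $\ell\to\infty$. Thus every $j*\varrho$ vanishes, and $\mathcal R=0$. ∎

### 3.3 Pure models: proof of Theorem 2

**Convergence –** Let $\dot\theta=e^{-(p-1)M}$ with $\theta(0)=0$. Equation (2.2) is solved by
$$C(t,s)=e^{-M(t)-M(s)}\,y(\theta(t)\theta(s)),\qquad (zy')'=ay^p,\quad y(0)=\mathtt C,$$
where $y$ is the power series solution. In the variable $u=\log z$ we have $y_{uu}=ae^uy^p$, so $y$ increases and blows up at a finite $u_*$.

Multiplying by $y_u$ and integrating gives $y_u^2=\varrho^2\,\frac{2a}{p+1}e^uy^{p+1}$, where $0<\varrho<1$ and $\varrho\to1$ at $u_*$. In particular $y\sim\mathrm{const}\,(u_*-u)^{-2/(p-1)}$. For $q(t)=C(t,t)$ we obtain
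$$\dot q=2q\,[\varrho\,\mu_*(q)-\hat\mu(q)],\qquad \dot\theta=(q/y(\theta^2))^{(p-1)/2}.\tag{3.2}$$

If $q$ stays in a compact subset of $(0,\infty)$, then $\Delta(t):=u_*-2\log\theta(t)\to0$ and $\varrho\to1$. In case (b) the stated interval is invariant. In case (a), $q$ is bounded above, and it is bounded below because $\varrho$ is bounded below for $t\ge1$. In both cases (3.2) gives $q\to C_0$, and $\hat\mu'(C_0)>\mu_*'(C_0)$.

Now suppose only that $q\to C_0>0$. Then $\mu=\mu_*(C_0)$ and $-\dot\Delta/\Delta\to(p-1)\mu$. Uniformly as $t,s\to\infty$,
$$\frac{C(t,s)}{\sqrt{q(t)q(s)}}=(1+o(1))\cosh^{-2/(p-1)}\Big(\tfrac12\log\frac{\Delta(s)}{\Delta(t)}\Big).$$
This proves (A1).

**Stability –** Let $X$ be as in (A2). Choose functions $\mathsf a,\mathsf b$ on $(-\infty,0]$ with
$$\dot{\mathsf a}-(p-1)\mu\,\mathsf a=\nu X(t,t),\qquad \dot{\mathsf b}=(p-1)\mathsf a.$$
Every such $\mathsf a$ is bounded. A direct computation gives
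$$(\mathsf L_t\mathsf L_s-f'(c))\,[\mathsf a(t)c+\mathsf b(t)c']=(\dot{\mathsf a}-(p-1)\mu\mathsf a)\,\mathsf L_sc.$$
Therefore $\tilde X=X+(\mathsf a(t)+\mathsf a(s))c+(\mathsf b(t)-\mathsf b(s))c'$ is a multiple of $G$, by Lemma 1.

Applying this to $X=0$ and $\mathsf a=e^{(p-1)\mu t}$ shows that $2\Lambda=(p-1)\mu$. It also shows that, for general $X$, the free constant in $\mathsf a$ can be chosen to make $\tilde X=0$. Then $X(t,t)=-2C_0\mathsf a$, so $\dot{\mathsf a}=-2C_0(\nu-\mu_*'(C_0))\mathsf a$. Boundedness in the past forces $\mathsf a=0$, and hence $X=0$. ∎

## 4 Maximum Lyapunov exponent on finite time intervals

From now on (A1) and (A2) hold. Let $\mathcal F=\bigoplus_p(\mathbb R^N)^{\otimes p}$ and $\Phi(x)=\bigoplus_p\sqrt{a_p}\,x^{\otimes p}$. Then $r=A\Phi$, where $A:\mathcal F\to\mathbb R^N$ has independent $\mathcal N(0,1/N)$ entries.

For a linear map $B$ on $\mathcal F$, let $\|B\|_\circ$ be the supremum of $|Bu|$ over tensor products $u$ of unit vectors. A net argument gives a constant $L$ such that $\Omega=\{\|A\|_\circ\le L\}$ has probability at least $1-e^{-N}$. We work on $\Omega$.

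Fix $R$ with $R^2>1+\sup_tC(t,t)$. Multiply the vector field by a smooth radial cutoff, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge R+1$. This will not affect the orbits in Theorem 1. Call the resulting field $F$ and its flow $\mathsf F^t$. All derivatives of $F$ are bounded in operator norm, independently of $N$.

For an orbit $x_t$ and a tangent vector $v_t=U(t,0)v_0$, write
$$\Phi_t=\Phi(x_t),\qquad \Phi'_t=D\Phi(x_t)v_t/|v_t|.$$
The next two lemmas are deterministic. Their hypothesis is that $A$ nearly preserves the inner products of these tensors.

**Lemma 4.** *Consider a sequence of orbits and tangent vectors, in arbitrary dimensions, on intervals $[-\ell,0]$ with $\ell\to\infty$. Suppose $|v_0|=1$ and $|v_t|\le Ke^{\omega t}$ with $\omega>0$. Suppose that, locally uniformly, $C_N\to c$ and*
$$\langle A\Phi'_t,A\phi\rangle-\langle\Phi'_t,\phi\rangle\to0\quad\text{for }\phi\in\{\Phi_s,\Phi'_s\}.$$
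*Then $\langle v_t,v_s\rangle\to G(t,s)$ locally uniformly.*

*Proof.* Pass to a subsequence along which $\langle v_t,x_s\rangle\to B(t,s)$ and $\langle v_t,v_s\rangle\to\tilde G(t,s)$ in $C^1_{\rm loc}$. The equations of motion give
$$\mathsf L_t\mathsf L_sB+2\nu B(t,t)\,\mathsf L_sc=f'(c)B.$$
So $B(t,s)+B(s,t)$ solves (2.3), and it vanishes by (A2).

Antisymmetry improves the bound $|B|+|\nabla B|\le Ke^{\omega t}$ to $Ke^{\omega(t+s)/2}$. By Lemma 1, $B$ is a multiple of the symmetric kernel $G$, so $B=0$. Then $\mathsf L_t\mathsf L_s\tilde G=f'(c)\tilde G$, and Lemma 1 gives $\tilde G=G$. ∎

**Lemma 5.** *Let $\gamma>0$ and let $T$ be large. Suppose that $|C_N-c|\le1/T$ on $[0,T]^2$. Suppose that a symmetric operator $H$ with $\|H\|_{\rm HS}\le15$ satisfies*
$$|\langle A\Phi'_t,A\phi\rangle-\langle(I+H)\Phi'_t,\phi\rangle|\le1/T\quad\text{for }\phi\in\{\Phi_s,\Phi'_s\},\ t,s\in[0,T].$$
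*Then $|v_T|\le\frac12e^{(\Lambda+\gamma)T}|v_0|$.*

*Proof.* The tensor $\Phi'_t$ is a sum of boundedly many product tensors, each with a factor $x_t$. The Gram kernel of each is bounded by $K(c+1/T)$, so it defines an operator of bounded norm on $L^2[0,T]$. Consequently $\int_0^T|H\Phi'_t|^2dt\le K\|H\|_{\rm HS}^2\le K$.

Suppose the claim fails along a sequence $T\to\infty$. The Lipschitz function $\log|v_t|-(\Lambda+\gamma/2)t$ then equals its running maximum on a set of measure at least $bT$. By Fubini, this set contains a time $t_*\ge\sqrt T$ with
$$\int_{t_*-\sqrt T}^{t_*}|H\Phi'_t|^2dt\le K/\sqrt T.$$
Since $H\Phi'_t$ is Lipschitz in $t$, it tends to zero uniformly on that interval. Lemma 4 gives $|v_{t_*-1}|/|v_{t_*}|\to e^{-\Lambda}$. But the ratio is at most $e^{-\Lambda-\gamma/2}$ by the choice of $t_*$. ∎

**The defect –** Fix $\gamma\le\Lambda/20$, and then $T$ large, with $e^{\gamma T}\ge100$. Put $\Lambda_\pm=\Lambda\pm2\gamma$ and $\lambda_\pm=e^{\Lambda_\pm T}$. Then
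$$\lambda_-\ge4,\qquad \lambda_-^2\ge8\lambda_+.\tag{4.1}$$
Given a point and a subspace $E$, let $E_t=U(t,0)E$. The *defect* $\mathcal D(t)$ is the largest of
$$\sup_{0\le s\le t}|C_N(t,s)-c(t-s)|,\qquad \log\|U(t,t-T)\|-(\Lambda+\gamma)T,$$
$$(\Lambda-\gamma)T-\min_{v\in E_{t-T},\,|v|=1}\log|U(t,t-T)v|.$$
The last two are omitted for $t<T$. If $\mathcal D(t)\le1$, then $U(t,t-T)$ has norm at most $\lambda_+/2$ and expands $E_{t-T}$ by at least $2\lambda_-$.

We say that the orbit is *$\eta$-sharp at time $n$* if, for all $t,s\in[n-1/\eta,n]$ and all nonzero $v_0\in E$,
$$|C_N(t,s)-c(t-s)|\le\eta,\qquad \big|\langle v_t,v_s\rangle/|v_n|^2-G(t-n,s-n)\big|\le\eta.$$

## 5 Dynamical mean field theory from disorder-dependent initial conditions

### 5.1 A regularity lemma

Fix a finite time horizon and a small step $h$. Consider triples $(x,v,w)$ with $|x|,|w|\le R+1$ and $|v|=1$.

The *run* of a triple is the Euler scheme of step $h$ for the orbit of $x$ and the tangent vector $v$. It uses $A$ only through its values on the tensors $\Phi(x_j)$ and $D\Phi(x_j)v_j$. We call these tensors *queries*. There are at most $J$ of them, with $J$ independent of $N$.

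A *side run* follows the same orbit, but starts its tangent vector at some grid time, from a fixed $\frac12$-net of the unit sphere with at most $5^N$ points.

Given a subspace $V\subset\mathcal F$ and a run or side run, let $\mathcal U$ be the span of the projections of its queries onto $V^\perp$. Let $H$ equal $(A|_{\mathcal U})^*(A|_{\mathcal U})-I$ on $\mathcal U$ and $0$ on $\mathcal U^\perp$. Put
$$Y=A\,\mathcal U,\qquad W=AV+\operatorname{span}(x,v,w).$$
We call $V$ *regular* for a set $\mathcal X$ of triples if:

- **(R0)** $\dim V\le N$ and $\|AP_V\|_\circ\le L+2$.
- **(R1)** Every run has $\|H\|\le h$, and every side run has $\|H\|_{\rm HS}\le15$.
- **(R2)** For every run and $y\in Y$, we have $|P_Wy|\le h|y|$. Also $|P_Vu|+|AP_Vu|\le h|y|$ whenever $u$ is a tensor product of $y$ and unit vectors, in any order.

**Lemma 6.** *There is $\beta>0$ such that, for large $N$ and every deterministic $\mathcal X$ with $|\mathcal X|\le e^{\beta N}$,*
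$$\mathbb P(\Omega\text{ holds and no }V\text{ is regular for }\mathcal X)\le e^{-\beta N^2}.$$
*Moreover $V=0$ is regular with probability at least $1-e^{-\beta N}$.*

*Proof.* We reveal $A$ in $\mathsf r=\lfloor\beta_1N\rfloor$ moves, and let $V$ be the span of the queries made so far. A move is a run, a side run, or a *test*. A test queries the first product $u$ of unit vectors, in a fixed dense list, with $|AP_Vu|>L+2$, if there is one.

Fix a sequence of moves. Each query is determined by the earlier answers. So the images $g_i$ under $A$ of the successively orthonormalized queries are independent $\mathcal N(0,I/N)$ vectors. Skipped queries can be padded with independent vectors.

Call $V$ *small* if $\|AP_V\|_{\rm HS}^2=\sum|g_i|^2\le16J\mathsf r$. For a given sequence this fails with probability at most $e^{-4N\mathsf r}$. There are at most $e^{2N\mathsf r}$ sequences. So with probability at least $1-e^{-2N\mathsf r}$, all their subspaces are small.

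We now define when a move *fails*, and bound the conditional probability of failure.

- A test fails if it makes a query and $|Au|\le L$. This requires $|AP_V^\perp u|>2$, which has probability at most $e^{-N/2}$.
- A side run fails if it violates (R1). The Hilbert–Schmidt distance from its matrix $(g_i)$ to the isometries is $1$-Lipschitz, with mean $o(1)$. It exceeds $3$ with probability at most $e^{-4N}$. Otherwise $\|H\|_{\rm HS}\le15$.
- A run fails if the previous $V$ is small and satisfies (R0), while (R1) or (R2) is violated. Consider the seminorms $|P_Wg|$ and $\sup|B(u_1\otimes\cdots\otimes g\otimes\cdots\otimes u_p)|$, with unit $u_i$ and $B\in\{P_V,AP_V\}$. They are $(L+2)$-Lipschitz. Their second moments are at most $\dim W/N$ and $\|B\|_{\rm HS}^2/N$. Take $\beta_1$ small. Outside probability $e^{-bN}$, they are all at most $h/(4\sqrt J)$ at each new $g_i$, and $\|H\|\le h$. This implies (R1) and (R2).

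For small $\beta$, these bounds sum over all possible moves to at most $e^{-b'N}$. Hence the probability that some sequence consists of $\mathsf r$ failing moves is at most $e^{-b'N\mathsf r}$.

On $\Omega$, a small $V$ that is not regular admits a failing move. Making such moves one after another must therefore stop at a regular $V$. The last assertion is the estimate for the first move. ∎

### 5.2 Self-improvement of the defect

**Lemma 7.** *For every $\delta>0$ there is $\epsilon_0\in(0,1/T)$ such that the following holds for $\epsilon\le\epsilon_0$, $\eta>0$, $n$ large, and then $h$ small. Let $V$ be regular, with horizon $n+T$, for a set containing a triple within $O(h)$ of $(x_0,v,w)$ for every unit $v\in E$. Suppose that $\mathcal D\le\epsilon$ on $[0,n]$ and that*
$$|P_V^\perp\Phi_{t_1}|\ge\delta\quad\text{for some }t_1\in[n/2,3n/4].\tag{5.1}$$
*Then $\mathcal D(t)\le\epsilon/4$ and $|\langle x_t,w\rangle|\le\epsilon/4$ on $[n,n+T]$, and the orbit is $\eta$-sharp at time $n$.*

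*Proof.* By continuity, it suffices to prove the conclusions at a time $t^*\in[n,n+T]$, assuming $\mathcal D\le\epsilon$ on $[0,t^*]$.

The true orbit and its tangent vectors are within $K_nh$ of the Euler runs. By (R0), the same holds for the queries and for their images under $A$, $P_V$ and $AP_V$. Choose $h$ so that all such errors tend to zero as $n\to\infty$. We write them as $o(1)$.

*Step 1: splitting the orbit.* Let $\mu_t=\hat\mu(|x_t|^2)\ge\mu/2$. Write $x_t=m_t+y_t$, where $m_0=x_0$, $y_0=0$ and
$$(\partial_t+\mu_t)m_t=AP_V\Phi_t,\qquad (\partial_t+\mu_t)y_t=AP_V^\perp\Phi_t.$$
Both parts are bounded and Lipschitz, uniformly in $n$. They lie within $o(1)$ of $W$ and $Y$ respectively. Let $Q$, $D$ and $S$ be the Gram kernels of $m_t$, $y_t$ and $P_V^\perp\Phi(m_t)$. By (R2),
$$C_N=Q+D+o(1),\qquad |\langle x_t,w\rangle|\le K|m_t|+o(1).$$
Expand the tensor powers of $m+y$ and apply (R2) again. For $B\in\{P_V,AP_V\}$ we get
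$$B\Phi_t=B\Phi(m_t)+o(1),\qquad \|B\,D\Phi(x_t)\|\le K|m_t|+o(1).\tag{5.2}$$
Together with (R1), this yields
$$(\partial_t+\mu_t)(\partial_s+\mu_s)D=\langle P_V^\perp\Phi_t,P_V^\perp\Phi_s\rangle+o(1)=f(C_N)-f(Q)+S+o(1).\tag{5.3}$$

*Step 2: $m_t$ decays.* By (5.2), $|\dot m_t+\mu_tm_t|\le K|m_t|^2+o(1)$. So there is a threshold $b_0>0$ below which $|m_t|$ decays exponentially, up to $o(1)$.

We claim that there are $\epsilon_0$ and $\ell$, depending on $\delta$, such that $|m_t|\le b_0$ for some $t$ with $|t-t_1|\le\ell$. If not, let $\epsilon\to0$ and $\ell,n\to\infty$, center time at $t_1$, and extract limits of $Q,D,S$. They satisfy the hypotheses of Lemma 3, so $D=S=0$. The right side of (5.3) then tends to zero, contradicting (5.1).

Hence $m_t\to0$ uniformly on $[7n/8,t^*]$ as $n\to\infty$. This proves the bound on $\langle x_t,w\rangle$.

*Step 3: correlations.* Center time at $t^*$. By (5.3), every limit of $C_N$ solves the equation of Lemma 2 and is within $\epsilon$ of $c$. So $C_N\to c$ locally uniformly.

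For large lags, integrate the first equality in (5.3) from $0$, and use
$$|\langle P_V^\perp\Phi_t,P_V^\perp\Phi_s\rangle|\le K\big(c(t-s)^2+\epsilon^2+|m_t|\big)+o(1).$$
This gives $\limsup|C_N(t^*,s)|\le K\epsilon^2<\epsilon/4$ as $n$ and $t^*-s$ tend to infinity.

*Step 4: tangent vectors.* By Step 2, (5.2) and (R1), the inner product hypothesis of Lemma 4 holds near $t^*$ for every $v_0\in E$. The bound $\mathcal D\le1$ gives the exponential decay in the past. Lemma 4 then gives sharpness, and the lower bound on the expansion of $E_{t^*-T}$.

Finally apply Lemma 5 to the side runs started at the grid time nearest to $t^*-T$. Their initial vectors form a $\frac12$-net, so $\|U(t^*,t^*-T)\|\le e^{(\Lambda+\gamma)T}$. ∎

## 6 Dynamics on exponentially long times

### 6.1 Discs

Let $n$ be a large multiple of $T$, and put
$$\rho=e^{-2\Lambda n/3},\qquad k=\lfloor\alpha N\rfloor.$$
Let $\mathsf P$ be the law of $\xi\sim\mathcal N(0,I_k/k)$, and let $\mathbb B_j\subset\mathbb R^k$ be the ball of radius $j$. We have $\mathsf P(\xi\notin\mathbb B_2)\le e^{-k/2}$. Functions that are Lipschitz on $\mathbb B_2$ are extended by projecting onto it, so that Gaussian concentration applies.

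A *disc* is an immersion $\psi:\mathbb R^k\to\mathbb R^N$. It is *admissible* if, on $\mathbb B_4$, the singular values of $D\psi$ lie in $[\rho/2,2\rho]$ and
$$\|D^j\psi\|\le\kappa_j\rho^j,\qquad j=2,3,4.$$
The constants $\kappa_j$ are fixed before $n$. The defect at $\xi$ is that of the point $\psi(\xi)$ with its tangent plane.

**Lemma 8.** *Suppose $(x,E)$ has $\mathcal D\le1$ on $[0,n]$. Let $|x'-x|\le K\rho^2$, and let $E'$ be within angle $K\rho$ of $E$. Then the two orbits, and the two planes, stay within $o(1)$ of each other on $[0,n+T]$ as $n\to\infty$.*

*Proof.* By induction, $|x'_{jT}-x_{jT}|\le K\rho^2\lambda_+^j$. The relative errors $e_j$ between corresponding tangent vectors obey $e_{j+1}\le(\lambda_+/\lambda_-)e_j+K\rho^2\lambda_+^j$. Both $n\rho^2e^{\Lambda_+n}$ and $\rho e^{4\gamma n}$ tend to zero. ∎

**Lemma 9.** *There is $\delta>0$, depending only on the model, $\gamma$ and $T$, such that the following holds for large $n$. Let an affine admissible disc satisfy $\mathsf P(\mathcal D\le1\text{ on }[0,n])\ge1/3$. Then (5.1) holds with $\mathsf P$-probability $1-o(1)$ as $N\to\infty$, uniformly over such discs and over $V$ with $\dim V\le N$.*

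*Proof.* Take $\xi,\xi'\in\mathbb B_2$ with $|\xi-\xi'|\ge1$, where $\xi$ has defect at most $1$. Let $d_j$ be the difference of their orbits at time $jT$, and let $v_j=U(jT,0)d_0$. Then
$$|d_{j+1}-v_{j+1}|\le\lambda_+|d_j-v_j|+K_T|d_j|^2,\qquad \lambda_-|v_j|\le|v_{j+1}|\le\lambda_+|v_j|.$$
By (4.1), $|d_j-v_j|\le8K_T|v_j|^2$ as long as $16K_T|v_j|\le1$. At the last such $j$ we have $|d_j|\ge\delta_0:=1/(32K_T\lambda_+)$. The choice of $\rho$ gives $jT\in[n/2,3n/4]$.

Some value $t_1$ of $jT$ occurs with probability at least $b/n$. Put $u=x_{t_1}-\mathsf Ex_{t_1}$. By concentration, $|u|\ge\delta_0/3$ with probability $1-o(1)$.

Fix $p$ with $a_p>0$, and allow constants to depend on $n$. The Poincaré inequality gives $\|\operatorname{Cov}(u^{\otimes j})\|\le K/k$ for $j\ge1$. With $u'$ an independent copy, $|\mathsf Eu^{\otimes j}|^2=\mathsf E\langle u,u'\rangle^j\le K/k$. So the second moment operator of $u^{\otimes(p-1)}$ has norm at most $K/k$.

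For a unit tensor $\Xi$, the gradient of $\langle\Xi,u^{\otimes p}\rangle$ is controlled by the contractions of $\Xi$ with $p-1$ copies of $u$. A second use of the Poincaré inequality gives $\|\operatorname{Cov}(u^{\otimes p})\|\le K/k^2$. Hence
$$\mathsf E|P_Vu^{\otimes p}|^2\le K/k+KN/k^2\to0.$$
Also $\langle\Phi_{t_1},u^{\otimes p}\rangle=\sqrt{a_p}\,|u|^{2p}+o(1)$ in probability. Thus $|P_V^\perp\Phi_{t_1}|\ge\sqrt{a_p}\,|u|^p-o(1)$. ∎

We use this $\delta$ in Lemma 7, which fixes $\epsilon_0$.

**Proposition 10.** *Let $\epsilon\le\epsilon_0$ and $\eta>0$. Let $n$ be large, and then $\alpha$ small. For large $N$, with probability at least $1-2e^{-N}$ over $A$, the following holds for every $|w|\le R+1$ and every admissible disc with*
$$\mathsf P(\mathcal D\le\epsilon/2\text{ on }[0,n])\ge1/2.$$
*With $\mathsf P$-probability at least $1-e^{-bN}$, we have $\mathcal D(t)\le\epsilon/2$ and $|\langle x_t,w\rangle|\le\epsilon/2$ on $[n,n+T]$, and the orbit is $\eta$-sharp at time $n$.*

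*Proof.* Take $h$ from Lemma 7, with sharpness $\eta/2$. The pairs formed by $w$ and an affine admissible disc centered in $|x|\le R$ have an $h$-net of size $(K/h)^{N(k+2)}$. For each net element, let $\mathcal X$ consist of an $h$-net of its points with $\xi\in\mathbb B_2$ and of its unit tangent vectors. Then $|\mathcal X|\le(K/h)^{2k}$. For small $\alpha$, Lemma 6 and a union bound give a regular $V$ for every net element.

Now take a disc as in the statement, and replace it by its affine approximation at $0$. By Lemma 8, the approximation has $\mathcal D\le\epsilon$ on $[0,n]$ with probability at least $1/3$. By Lemma 9, the hypotheses of Lemma 7 hold with probability at least $1/4$.

Lemma 8 transfers the conclusions to the original disc, with tolerances $\epsilon/3$ and $2\eta/3$. All quantities involved are Lipschitz on $\mathbb B_2$, independently of $N$. Concentration finishes the proof. ∎

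### 6.2 Cutting and iteration

Let $\Psi$ be a disc such that the singular values of $D\Psi(0)$ are at least $2\rho$. Put $\mathsf M=\rho\,(D\Psi(0)^{\mathsf T}D\Psi(0))^{-1/2}$, so that $\|\mathsf M\|\le\frac12$. On an enlarged probability space we can write
$$\xi=\zeta+\mathsf M\xi',\qquad \zeta\sim\mathcal N(0,(I-\mathsf M^2)/k),$$
with $\xi'\sim\mathsf P$ independent of $\zeta$. To *cut* $\Psi$ is to reveal $\zeta$ and pass to the disc $\psi'(\xi')=\Psi(\zeta+\mathsf M\xi')$. Cutting only reveals information about the initial condition. It does not alter the trajectory.

Fix $\epsilon\le\epsilon_0/2$. Put $\pi=e^{-bN/(1+n/T)}$, with $b$ at most the constant of Proposition 10. Call an admissible disc *good* if
$$\mathsf P\big(\mathcal D>\epsilon/2\text{ somewhere in }[(i-1)T,iT]\big)\le\pi^i,\qquad 1\le i\le n/T.\tag{6.1}$$
Its *child* is obtained by cutting $\mathsf F^T\circ\psi$. We count a child as good only if, in addition, $|\zeta|\le2$.

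**Lemma 11.** *On the event of Proposition 10, the child of a good disc is good with probability at least $1-e^{-bN}$. Starting from a good disc, with probability at least $1-e^{-b'N}$, all descendants up to time $e^{b'N}$ are good and $\mathcal D\le3\epsilon/4$ on $[0,e^{b'N}]$.*

*Proof.* Some $\xi\in\mathbb B_2$ has $\mathcal D(T)\le1$. Points and planes vary by $O(\rho)$ over $\mathbb B_4$. So $\|D\mathsf F^T\|\le\lambda_+$ on $\psi(\mathbb B_4)$, and $\|\mathsf M\|\le2/\lambda_-$. If $|\zeta|\le2$, the chain rule gives
$$\|D^j\psi'\|\le(2/\lambda_-)^j\big(\lambda_+\kappa_j+K(T,\kappa_2,\dots,\kappa_{j-1})\big)\rho^j.$$
By (4.1) this is at most $\kappa_j\rho^j$, if $\kappa_2,\kappa_3,\kappa_4$ are chosen large in turn. Also $D\psi'$ is $\rho$ times an isometry, up to $O(\rho^2)$. So the child is admissible.

Proposition 10 extends (6.1) to $i=n/T+1$. The child's defect at time $t$ is at most the parent's at time $t+T$. By Markov's inequality, each bound (6.1) fails for the child with probability at most $\pi$. This proves the first claim.

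For the second claim, it remains to bound $C_N(t,s)$ for $s\le jT$ and $t\in[jT+n,jT+n+T]$. Suppose that the descendants $\psi_1,\dots,\psi_j$ are good, and that the parameter of $\psi_j$ lies in $\mathbb B_2$. Then all earlier parameters lie in $\mathbb B_4$. So $x_s$ is within $K\rho$ of the position at time $s$ of the orbit through $\psi_j(0)$.

These positions are known once $\psi_j$ is. Use them as the vectors $w$ in Proposition 10, for $s$ in a grid of mesh $\rho$. A union bound over $j$ and $s$ concludes. ∎

### 6.3 The first disc

The law of $A$ is rotation invariant. So, given $x_0$, the probability of any rotation invariant event about the orbit depends only on $|x_0|$.

We may therefore draw $x_0$ from $\mathcal N(0,\mathtt CI/(k+1))$ in a uniformly random subspace of dimension $k+1$. Indeed, by Stirling's formula, the true density of $|x_0|^2$ is at most $K\sqrt N$ times the new one. Let $E$ be the orthogonal complement of $x_0$ in this subspace.

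Fix a large $T_0$, before the $\kappa_j$ and $n$. Apply Lemma 6 with horizon $T_0+n$ to $x_0$ and a net of unit vectors in $E$. With probability at least $1-e^{-bN}$, $V=0$ is regular and $|x_0|^2=\mathtt C+O(h)$. Then $C_N$ solves (2.2) up to $O(h)$, so $C_N=C+O(h)$ by Gronwall's inequality.

For unit $v_0\in E$, the kernel $\langle v_t,x_s\rangle$ solves a homogeneous linear Volterra equation up to $O(h)$, so it is $O(h)$. It follows that $e^{M(t)+M(s)}\langle v_t,v_s\rangle$ is within $O(h)$ of the solution of
$$\Xi(t,s)=1+\int_0^t\!\!\int_0^sf'(C)\,\Xi.$$
Let $\Xi_*$ solve the same equation with $c$ in place of $C$. All terms are positive, so (A1) gives
$$\liminf_{t\to\infty}\Xi(t+T,t+T)/\Xi(t,t)\ge\Xi_*(T,T).$$
The potential $f'(c)$ is integrable, so $\varphi(\tau)\le Ke^{-(\mu+\Lambda)|\tau|}$. Thus $e^{\mu(t+s)}G$ solves the equation of $\Xi_*$ with the constant $1$ replaced by a bounded function. By comparison, $\Xi_*\ge be^{\mu(t+s)}G$.

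At late times, vectors of $E$ therefore grow by at least $be^{\Lambda T}$ in time $T$, with $b$ independent of $T$. We take $T$ so large that this exceeds $2e^{(\Lambda-\gamma)T}$. With Lemma 5, we conclude that $(x_{T_0},E_{T_0})$ has defect at most $\epsilon/4$ on $[0,n]$.

Let $\varsigma=2\rho\sup\|D\mathsf F^{-T_0}\|$, with the supremum replaced by its deterministic bound on $\Omega$. Split off from $x_0$ an independent Gaussian of covariance $\varsigma^2I/k$, and reveal its component along the remaining part. This writes
$$x_0=z+\varsigma\Pi\xi,$$
where $\Pi$ is an isometry onto the complement of $z$ in the subspace, and $\xi\sim\mathsf P$ is independent of $(z,\Pi)$.

Cut the disc $\mathsf F^{T_0}(z+\varsigma\Pi\,\cdot)$. The result $\psi_0$ is admissible if $|\zeta|\le2$ and the $\kappa_j$ are large in terms of $T_0$. Outside exponentially small probability, its tangent plane at $x_{T_0}$ is within angle $K\rho$ of $E_{T_0}$. By Lemma 8 and Markov's inequality, $\psi_0$ is good with probability at least $1-e^{-bN}$, after decreasing the constant in $\pi$.

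### 6.4 Proof of Theorem 1

Choose $\gamma,\epsilon\le\varepsilon/3$. The parameters are fixed in the order $\gamma,T,\epsilon,T_0,\kappa_j,n,h,\alpha$. Sec. 6.3 and Lemma 11 give (i). They also give
$$K^{-1}e^{\Lambda_-(t-s)}\le\sigma_k(U(t,s))\le\sigma_1(U(t,s))\le Ke^{\Lambda_+(t-s)},$$
which implies (ii).

For (iii), use Fubini. Outside exponentially small probability, $A$ satisfies Proposition 10 and has a positive chance of producing a good $\psi_0$. Given such a $\psi_0$ and any $j$, with probability at least $\frac12(1-e^{-bN})^j$ the first $j$ descendants are good and the last parameter lies in $\mathbb B_2$.

On this event, at each stage the point and its plane are within $K\rho$ of a pair with defect at most $\epsilon/2$. For large $n$, their own defect is then at most $\epsilon$ for a time $T+1/\varepsilon$. Hence $x_{T_0}\in\Gamma_{jT}$.

At fixed $N$, the law of $x_{T_0}$ has bounded density on compact sets avoiding the origin. This gives the volume bound. The sets $\Gamma_u$ are compact, nonempty and decreasing, so $\Gamma_\infty$ is nonempty. It is forward invariant by definition. ∎

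## 7 Coexistence of chaotic attractors: escape without noise

### 7.1 Reduction to a fluctuation of the radial force

Let $f=az^2$ and $q=|x|^2$. Define
$$O(x)=\frac{\langle x,r(x)\rangle}{q\,\mu_*(q)},$$
which depends only on $x/|x|$. In the clock $d\vartheta=\mu_*(q)\,dt$, the motion of $x/|x|$ depends on neither $a$ nor $\hat\mu$, and
$$\frac{d\log q}{d\vartheta}=2\Big[O-\frac{\hat\mu(q)}{\mu_*(q)}\Big].\tag{7.1}$$

We can therefore study $O$ in the *reference model* $a=3/2$, $\hat\mu(z)=z$, $\mathtt C=1$. There $C_0=\mu=1$, $\Lambda=1/2$ and $\varphi(\tau)=\cosh^{-3}(\tau/2)$. We smooth $O$ near the origin, which the relevant orbits avoid.

Since $\ddot q$ is bounded, $|q-1|\le\epsilon$ on a unit time interval implies $|O-1|\le K\sqrt\epsilon$ there. Fix $\epsilon$ so that this is at most $1/2$. We must show that $O$ nevertheless exceeds $1$ by a fixed amount, at some time within the range of Theorem 1.

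### 7.2 The radial force varies along stretched discs

For linear maps $M_i:\mathbb R^k\to\mathbb R^N$, let $A[M_1,M_2,M_3]$ be the symmetrization of the trilinear form $\langle M_1\cdot,A(M_2\cdot\otimes M_3\cdot)\rangle$. With probability at least $1-e^{-N}$, uniformly over maps of norm at most one,
$$\big\langle A[M_1,M_2,M_3],A[M'_1,M'_2,M'_3]\big\rangle=\frac1{6N}\prod_{i=1}^3\operatorname{Tr}(M_i^{\mathsf T}M'_i)+O(N^{7/4}).\tag{7.2}$$

Indeed, the left side is a quadratic form of norm at most one in the $N^3$ entries of $A$. Its mean is the displayed product plus $O(N)$, since nontrivial permutations produce at most two traces. By the Hanson–Wright inequality, a deviation of $N^{7/4}$ has probability at most $e^{-bN^{5/2}}$. By multilinearity, a net of size $e^{KN^2}$ suffices. We assume (7.2) from now on.

**Lemma 12.** *There are $\eta,b>0$ and a multiple $\ell$ of $T$, depending only on $\gamma$ and $T$, such that the following holds for $n'$ large given $\alpha$, and $N$ large. Let a point $\xi\in\mathbb B_2$ of an admissible disc $\psi$ have $\mathcal D\le\epsilon$ on $[0,n'+\ell]$, and be $\eta$-sharp at time $n'+\ell$. Use linear coordinates in which $D(\mathsf F^{n'}\circ\psi)(\xi)$ is an isometry. Then*
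$$\|D^3(O\circ\mathsf F^{n'}\circ\psi)(\xi)\|_{\rm HS}\ge b\,k\sqrt\alpha.$$

*Proof.* Shift time so that $n'$ becomes $0$. Let $X_s,Y_s,Z_s$ be the first three derivatives of $x_s$ in these coordinates. For $u\le s\le0$,
$$\|X_s\|\le Ke^{\Lambda_-s},\qquad \|U(s,u)\|\le Ke^{\Lambda_+(s-u)}.$$
Admissibility gives $\|Y_{-n'}\|\le K_\kappa\|X_{-n'}\|^2$ and $\|Z_{-n'}\|\le K_\kappa\|X_{-n'}\|^3$.

Put $P_s=U(0,s)^{\mathsf T}\nabla O$. The third derivative $\mathcal T$ is the symmetrization of
$$D^3O(X_0,X_0,X_0)+3D^2O(X_0,Y_0)+\langle P_{-n'},Z_{-n'}\rangle+\int_{-n'}^0\!\big\langle P_s,\,3D^2F(X_s,Y_s)+D^3F(X_s,X_s,X_s)\big\rangle ds.$$
Substitute $Y_s=U(s,-n')Y_{-n'}+\int_{-n'}^sU(s,u)D^2F(X_u,X_u)\,du$. The terms containing $Y$ become
$$\langle W_{-n'},Y_{-n'}\rangle+\int_{-n'}^0\langle W_u,D^2F(X_u,X_u)\rangle\,du,$$
where
$$W_u=3U(0,u)^{\mathsf T}D^2O\,X_0+3\int_u^0U(s,u)^{\mathsf T}\langle P_s,D^2F\rangle X_s\,ds,\qquad \|W_u\|\le K_1e^{\Lambda_+|u|}.$$

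The two terms at time $-n'$ have operator norm at most $K_\kappa e^{(\Lambda_+-2\Lambda_-)n'}$. Their Hilbert–Schmidt norm is at most $k$ times this. The terms coming from the confinement, or from derivatives of the factor $|x|^{-3}$ in $O$, are products of a linear and a bilinear form. Their total Hilbert–Schmidt norm is $O(\sqrt k)$. So, up to an error much smaller than $k\sqrt\alpha$, the tensor $\mathcal T$ equals
$$\mathcal T_0=b_0A[X_0,X_0,X_0]+\sqrt6\int_{-n'}^0A[W_u,X_u,X_u]\,du,\qquad b_0=\frac{6\sqrt{3/2}}{|x_0|^3}\ge6.$$

We show that the integral cannot cancel the first term. The function $\varphi^2=\cosh^{-6}(\tau/2)$ has strictly positive Fourier transform, so its translates span a dense subspace of the continuous functions vanishing at infinity. Approximating a narrow bump gives a finite sum $j(u)=\sum_i\chi_i\varphi(u-s_i)^2$ with
$$j(0)=1,\qquad \sqrt6\,K_1\int_{-\infty}^0e^{(2\Lambda-\Lambda_+)u}|j(u)|\,du\le1.$$
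Define
$$\mathcal T'=\sum_i\chi_ie^{-2\Lambda s_i}A[X_0,X_{s_i},X_{s_i}],\qquad \tilde j(u)=\sum_i\chi_ie^{-2\Lambda s_i}\Big(\tfrac1k\operatorname{Tr}X_u^{\mathsf T}X_{s_i}\Big)^2.$$
We have $|\tilde j(u)|\le Ke^{2\Lambda_-u}$ for $u\le0$. By sharpness, $\tilde j(u)$ is close to $e^{2\Lambda u}j(u)$ on $[-\ell,0]$.

Choose $\ell$ large, and then $\eta$ small. By (7.2),
$$\langle\mathcal T_0,\mathcal T'\rangle=\frac{k^3}{6N}\Big[b_0\tilde j(0)+\sqrt6\int_{-n'}^0\frac{\operatorname{Tr}W_u^{\mathsf T}X_0}k\,\tilde j(u)\,du\Big]+o(N^2)\ge\frac{k^3}{2N}.$$
Also $\|\mathcal T'\|_{\rm HS}^2\le Kk^3/N$. The Cauchy–Schwarz inequality concludes. ∎

Fix $n\ge\ell$ and $\alpha$ as in Sec. 6, using this $\eta$ in Proposition 10.

### 7.3 Large fluctuations occur

**Proposition 13.** *For every $\beta>0$ there are $\eta_1>0$ and $n'$ such that, for large $N$ and outside exponentially small probability over $A$, every good disc satisfies*
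$$\mathsf P\big(O(x_{n'})\ge1+\eta_1\big)\ge e^{-\beta N}.$$

*Proof. Step 1: the typical value.* We claim that, for any $\eta'>0$ and all large multiples $n'$ of $T$, we have $|O(x_{n'})-1|\le\eta'$ with $\mathsf P$-probability $1-o(1)$.

Apply Proposition 10 a second time, with tolerance $2\epsilon$ and horizon $n'$. Let $\rho'$ and $k'\le k$ be the corresponding radius and dimension, and put $s=\rho'/\rho$. Consider the discs
$$\xi'\mapsto\psi(\zeta+s\Pi\xi').$$
Here $\zeta\sim\mathcal N(0,(1-s^2)I/k)$, and $\Pi:\mathbb R^{k'}\to\mathbb R^k$ is a uniformly random isometry.

These discs are admissible for $\rho'$ when $|\zeta|\le2$. For $\xi'\sim\mathcal N(0,I/k')$, the vector $\zeta+s\Pi\xi'$ can be coupled to $\xi\sim\mathsf P$ at distance $o(1)$ in probability. So, by Lemma 11, all but a fraction $o(1)$ of these discs satisfy the hypothesis of the proposition. Sharpness at time $n'$ proves the claim.

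*Step 2: the gradient.* Let $\psi'$ be the descendant at time $n'+\ell-n$, and put $\mathcal O=O\circ\mathsf F^{n-\ell}\circ\psi'$. From here on, constants may depend on $n$ and $\alpha$, but not on $n'$.

The disc $\psi'$ is an affine reparametrization of the evolved disc $\psi$. Combine Step 1, Proposition 10, and Lemmas 11 and 12. With probability $1-o(1)$, $\psi'$ is good and
$$\mathsf P\big(|\mathcal O-1|\le\eta',\ \|D^3\mathcal O\|_{\rm HS}\ge bk\big)\ge0.9.$$
The first four derivatives of $\mathcal O$ are bounded by $K$ on $\mathbb B_4$. So $D^3\mathcal O$ is $Kk$-Lipschitz in Hilbert–Schmidt norm.

For a small constant $s$, write $\xi=\zeta+s\xi'$, with $\xi'\sim\mathsf P$ independent of $\zeta$. The vector $\zeta$ is distributed as $\sqrt{1-s^2}\,\xi$. Hence $\|D^3\mathcal O(\zeta)\|_{\rm HS}\ge bk/2$ with probability at least $0.8$.

Expand $\nabla\mathcal O(\zeta+s\xi')$ to second order, and project onto the Hermite polynomials of degree two in $\xi'$. For such $\zeta$ this gives
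$$\big(\mathsf E_{\xi'}|\nabla\mathcal O|^2\big)^{1/2}\ge\frac{s^2}{\sqrt2\,k}\|D^3\mathcal O(\zeta)\|_{\rm HS}-Ks^3\ge b's^2.$$
By concentration, $|\nabla\mathcal O|\ge b_3$ with probability $1-o(1)$, for some constant $b_3>0$.

*Step 3: moving along the gradient.* For small $u>0$, the map $\xi\mapsto\xi+u\nabla\mathcal O(\xi)$ is injective on $\mathbb B_2$. Its Jacobian and its Gaussian density ratio are both at least $e^{-Kuk}$. Where $|\nabla\mathcal O|\ge b_3$, it raises $\mathcal O$ by at least $ub_3^2/2$. Thus
$$\mathsf P\big(\mathcal O\ge1-\eta'+ub_3^2/2\big)\ge\tfrac12e^{-2Kuk}.$$
Choose $u$ small in terms of $\beta$. Put $\eta_1=\eta'=ub_3^2/4$, and only then choose $n'$. ∎

### 7.4 Proof of Theorem 3

The mean-field statements follow from Theorem 2(b) and (3.2). Sec. 6.3 controls the orbit up to time $T_0$, and Theorem 1 controls it afterwards. Together they give $\tau_N\ge e^{b_1N}$.

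For the upper bound, run the reference model with the same $A$ and the same initial direction. Let $e^{bN}$ be its time range in Lemma 11. Throughout this range, $1/2\le O\le3/2$. Apply Proposition 13 with $\beta=b/10$.

Each cut contracts the parameter by a factor of at least $2$. So, after a bounded number of further generations, the revealed information determines $O$ at the time considered in Proposition 13 to within $\eta_1/4$.

Group the generations into blocks of this bounded length. Given the past, a block that starts from a good disc reveals a value $O\ge1+\eta_1/2$ with probability at least $\frac12e^{-\beta N}$. Outside exponentially small probability, such a value therefore occurs at a clock time between $N$ and $Ke^{2\beta N}$. Since $O$ is Lipschitz in $\vartheta$, we then have $O\ge1+\eta_1/4$ on a clock interval of length $\eta_1/K$.

Return to the given model. After its initial transient, $q$ cannot fall below $z_-$, because $O\ge1/2$ and $\hat\mu(z_-)<0$. Suppose $q$ stayed below $z_+$ during the interval just found. By (7.1), $\log q$ would increase by at least $2(\eta_1/4-\eta_*)\eta_1/K$. For a small absolute constant $\eta_*$, this exceeds $\log(z_+/z_-)$. So $q$ reaches $z_+$.

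Since $\hat\mu(z_+)<0$, it cannot return below $z_+$ while $O\ge1/2$. Since $\hat\mu\ge2\mu_*$ for large $z$, it stays bounded while $O\le3/2$. The clock and physical time are therefore comparable, and the theorem follows with $b_2=3\beta$. ∎

## 8 Conclusions

For the models considered here, a linearly stable chaotic state reached by DMFT describes the noiseless finite system for exponentially long times, including its maximal Lyapunov exponent. On the same scale, the system's own chaos can carry it over a barrier that DMFT never crosses. In the narrow double-well model, the mean-field spinodal therefore overestimates the range in which the inner state confines typical trajectories.

Three questions remain open. We do not prove that Lebesgue almost every orbit is chaotic forever, since the exponentially small leak in Theorem 1(iii) could in principle feed a stable periodic orbit. Theorem 3 requires a narrow barrier and does not identify the limit of $N^{-1}\log\tau_N$. Finally, a linear term in $f$, a ferromagnetic coupling and external fields are not covered.
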